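# Limits of Hill-Climbing for Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical latent class (HLC) models are commonly learned by hill-climbing on a score such as BIC, over both trees and numbers of latent states. For Bayesian networks without latent variables, greedy search is known to recover the generative structure from enough data. For HLC models the evidence has been experimental.

We prove that no search neighborhood of subexponential size frees HLC models from false local maxima. There are generative models with $n$ binary observed variables and two latent variables for which the best latent class model is a strict local maximum unless it is given $2^{\Omega(n)}$ neighbors. This holds for almost all parameter values, and for BIC, BIC with effective dimension, and the exact marginal likelihood alike. The double hill-climbing algorithm is inconsistent already with two ternary latent variables. When every latent variable has $r$ states and enough observed children, we show that $n^{r-2-o(1)}$ neighbors are necessary, and we give a consistent search with $O(n^{r+2})$ neighbors.

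## 1. Introduction

A hierarchical latent class (HLC) model (Zhang, 2004) explains a set of discrete observed variables by a tree of discrete latent variables, with the observed variables at the leaves. If there is one latent variable, it is a latent class (LC) model. To learn an HLC model, one must choose a tree and a number of states for each latent variable. The established method is to define a score and to move from model to model for as long as the score increases. Examples are double hill-climbing (DHC) (Zhang, 2004), and single hill-climbing (SHC) with its heuristic variant HSHC (Zhang and Kočka, 2004b). Mourad *et al.* (2013) survey later ones.

Zhang and Kočka (2004a) studied the score. They showed how to compute the effective dimension of an HLC model, and argued that BICe, the version of BIC that uses this dimension, can improve model selection. They reported that hill-climbing recovered generative models well in experiments, and noted the absence of any consistency result.

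The consistency question has two parts: whether the best-scoring model is right, and whether the search finds it. For BICe, a standard argument answers the first part in a natural sense (Section 2). This paper is about the second.

Without latent variables, Chickering (2002) proved that greedy equivalence search is consistent, and Chickering and Meek (2015) showed that polynomially many score evaluations suffice for generative networks of bounded complexity. Dong *et al.* (2025) obtained a consistent greedy search for a class of linear models with latent variables. In phylogenetics, where the number of latent states is fixed, Štefankovič and Vigoda (2011) proved that pruning and regrafting subtrees finds the right tree when all branches are short enough. Mossel and Vigoda (2006) exhibited traps for tree search, using data from a mixture of two trees. We know of no large-sample analysis of search over HLC models, where the cardinalities are learned as well.

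We show here that free cardinalities create a trap which needs neither misspecification nor specially chosen parameters. Merging the latent variables of the generative model into one gives an LC model that fits the data perfectly but has far too many parameters. Our main theorem says that this LC model outscores every model whose tree does not already reflect the true grouping of the observed variables, in a sense made precise in Section 3. There are three consequences.

- DHC is inconsistent for almost all parameter values whenever there are at least two parents of observed variables, each with at least three states and enough binary children.
- No other choice of search operators removes the trap, unless it produces exponentially many neighbors.
- Replacing BIC by BICe, or even by the exact marginal likelihood, does not remove it either.

We also give a consistent search that nearly attains our lower bound when the number of states is fixed.

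Section 2 defines the scores and searches. Section 3 gives an example and introduces the notions needed for the main results, which are stated in Section 4 and proved in Section 5. Section 6 presents the consistent search, and Section 7 concludes.

## 2. Scores and Searches

The observed variables $X_1,\dots,X_n$ are binary throughout, and $n\ge 3$. Every latent node has at least two states and at least two neighbors, and one with exactly two neighbors is not adjacent to a leaf. The regular models of Zhang and Kočka (2004a), with one-state latent variables excluded, satisfy these conventions. Models that differ only in the choice of root represent the same distributions, and we identify them.

Removing a latent node $Z$ divides the observed variables into sets, which we call the *branches* at $Z$. For a distribution $p$ and a set $S$ of observed variables, the *flattening* $p_S$ is $p$ written as a matrix. Its rows are indexed by the states of $S$ and its columns by the states of the other observed variables.

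Write $P_\theta$ for the distribution of the observed variables under a model $M$ with parameters $\theta$. The *standard dimension* $ds(M)$ is the number of free parameters. The *effective dimension* $de(M)$ is the generic, and therefore the largest, rank of the Jacobian $J_M(\theta)$ of the map $\theta\mapsto P_\theta$ (Geiger *et al.*, 1996). It is also the dimension of the Zariski closure $\overline M$ of the image of this map. The variety $\overline M$ is irreducible.

Let $D$ consist of $N$ independent samples from a strictly positive distribution $p$. We consider three scores. The first two are

$$BIC(M)=\max_\theta \log P_\theta(D)-\frac{ds(M)}2\log N,\qquad BICe(M)=\max_\theta \log P_\theta(D)-\frac{de(M)}2\log N .$$

The third is the marginal likelihood $\int P_\theta(D)\varphi_M(\theta)\,d\theta$, with any choice of root. The prior density $\varphi_M$ is assumed to be bounded, and to be positive and continuous in the interior of the parameter space. The uniform prior is an example. All scores are computed exactly.

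We say that $M$ *fits* if $P_\theta=p$ for some $\theta$. We say that $M$ *outscores* $M'$ if its score is strictly larger with probability tending to one as $N\to\infty$.

A *hill-climbing search* assigns to each model a finite set of neighbors, which does not depend on the data. It moves to a neighbor with a higher score until there is none.

**Lemma 1** *Under BIC and BICe, a model that fits outscores one that does not. Of two models that fit, the one with smaller standard dimension outscores the other under BIC, and the one with smaller effective dimension does so under BICe.*

**Proof**: Let $\hat p$ be the empirical distribution. The maximized loglikelihood of a model that fits is within $N\,KL(\hat p\|p)=O_P(1)$ of the loglikelihood of $\hat p$. The distributions of any other model form a compact set that misses $p$, so that model loses an amount of order $N$. $\square$

It follows that exhaustive search with BICe is consistent in the following sense. Take a finite collection of models that contains the generative model $G$. For almost all parameters of $G$, a model $M$ in the collection can fit only if $\overline G\subseteq\overline M$, since otherwise fitting imposes a nontrivial polynomial equation on those parameters. By irreducibility, either $\overline M=\overline G$ or $de(M)>de(G)$. So with probability tending to one, the best-scoring model fits and has the same closure as $G$.

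## 3. A Trap for Hill-Climbing

### 3.1 An Example

Let $G$ have two adjacent ternary latent variables, each with ten observed children. It has 68 parameters. Treating the pair of latent variables as one variable with nine states gives an LC model $L$ with 188 parameters. This model represents every distribution that $G$ does.

To move from $L$ toward $G$, one would insert a ternary latent node above $s$ observed variables that are siblings in $G$. The new model still fits, and its standard dimension is

$$188+9\cdot 2+3s-9s=206-6s .$$

The usual node introduction operator takes $s=2$, which gives 194. By the decomposition theorem of Zhang and Kočka (2004a), the effective dimension is then $188+29-26=191$. So both BIC and BICe reject this step, although it goes in the right direction.

The reason is that a new node with $r$ states costs $r-1$ parameters for each state of the root, while each binary variable that it takes over saves only one. At least $r$ correctly chosen variables must move together. Of course, a search could try other trees and cardinalities. The definitions below let us treat all of these at once.

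### 3.2 The Collapsed Model

Let $G$ be any generative HLC model. Let $H_1,\dots,H_m$, with $m\ge2$, be those of its latent variables that have observed children. We call the observed children of $H_v$ its *family*. Let $r_v$ be the number of states of $H_v$, and put

$$r=\min_v r_v,\qquad \ell_v=\lceil\log_2 r_v\rceil,\qquad R=\prod_v r_v,\qquad d=R(n+1)-1 .$$

The observed variables are independent given $\mathbf H=(H_1,\dots,H_m)$. Hence the LC model $L$ with $R$ classes fits. We call $L$ the *collapsed model*. It satisfies $de(L)\le ds(L)=d$.

The parameters of $G$ are *nondegenerate* if:

1. all entries of its probability tables are positive;
2. for every nonempty subset $S$ of the family of any $H_v$, any $\min(2^{|S|},r_v)$ of the distributions $P(S\mid H_v=h)$ are linearly independent;
3. the tables between adjacent latent nodes have full rank.

Almost all parameters are nondegenerate. For the second condition, take the distributions in question to be distinct point masses. This shows that a relevant minor is a nonzero polynomial in the parameters. From now on, $p$ is generated by $G$ with nondegenerate parameters.

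### 3.3 Uninformed Models

Suppose a set $S$ of observed variables contains $s_v$ members of the family of $H_v$. Define

$$\rho(S)=\prod_v\min(2^{s_v},r_v).$$

We call $S$ *spread* if $s_v\ge\ell_v$ for all $v$, that is, if $\rho(S)=R$. We call $S$ *compressible* if $\rho(S)\le|S|$.

**Lemma 2** *If the complement of $S$ is spread, then $p_S$ has rank $\rho(S)$. A compressible set that meets $j$ families has at least $2^{j-1}r$ elements.*

**Proof**: The matrix $A_S=P(S\mid\mathbf H)$ is a Kronecker product over the families, so it has rank $\rho(S)$. Now $p_S=A_S\,\mathrm{diag}(P(\mathbf H))\,A_{S^c}^{T}$, where the last two factors have rank $R$. This proves the first statement.

If $S$ is compressible, then $\rho(S)\ne2^{|S|}$, so some factor of $\rho(S)$ equals $r_v\ge r$. Each other family that $S$ meets contributes a factor of at least 2. $\square$

An HLC model $M$ is *uninformed* if at least one of the following holds.

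**(E)** $R>n+1$, and some edge of $M$ divides the observed variables into two spread sets.

**(N)** $M$ has a latent node at which no branch is compressible, and whose branches can be grouped into four spread sets.

Both conditions concern only the tree of $M$. They place no restriction on its cardinalities. We will see that a tree chosen without knowledge of the families is very likely to be uninformed.

## 4. The Cost of Leaving the Trap

**Theorem 1** *For all nondegenerate parameters of $G$, the collapsed model $L$ outscores every uninformed model $M\ne L$ under BIC, under BICe, and under the marginal likelihood.*

Thus no search, wherever it starts, can improve on $L$ while it examines only uninformed models. We first apply this to the existing algorithms.

**Corollary 1** *Let $t<r$, and suppose each $H_v$ has at least $4\ell_v+t$ observed children. Then $L$ outscores every other model in which some latent node is adjacent to all but at most $t$ observed variables.*

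*In particular, suppose $r\ge3$ and each $H_v$ has at least $4\ell_v+2$ observed children. Then DHC, guided by BIC or BICe, returns $L$ with probability tending to one.*

The model $L$ is the wrong answer here. The flattening along the family of $H_1$ has rank at most $r_1$ in $G$, and generically has larger rank in $L$. So $\overline G$ is a proper subvariety of $\overline L$, and $G$ outscores $L$ under BICe. The case $t=2$ also shows that $L$ is a strict local maximum for the operators of SHC and HSHC.

We now allow arbitrary operators. Fix a tree on $m$ latent nodes, each with $r$ states, and let $n=mb$. An *assignment* gives $b$ of the observed variables to each latent node as its family. Each assignment defines a generative model, and all these models have the same collapsed model $L$.

**Theorem 2** *Let $\mathcal N$ be any finite set of HLC models other than $L$. For all but a fraction $\delta|\mathcal N|$ of the assignments, and for all nondegenerate parameters, $L$ outscores every member of $\mathcal N$ under each of the three scores. Here*

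(a) $\delta=2^{-n/7+O(\log^2 n)}$ *if $m=2$, $r=\lceil n/7\rceil$ and $n\to\infty$;*

(b) $\delta=n^{2-r+o(1)}$ *if $r\ge3$ is fixed, $b=\lceil\log^2m\rceil$ and $m\to\infty$.*

Take $\mathcal N$ to be the set of neighbors of $L$. By (a), a hill-climbing search without false local maxima must give $2^{\Omega(n)}$ neighbors to an LC model that has only $O(n^3)$ parameters. With $2^{o(n)}$ neighbors, that model is a trap for almost every assignment. This is so even if the designer of the operators knows $m$, $r$, $b$ and the latent tree. The local maximum is strict, so allowing moves between models of equal score does not help.

The bound also applies to randomized searches that learn only whether each proposal beats the current model. Once the random choices are fixed, such a search follows a fixed list of proposals until its first success.

## 5. Proof of Main Results

For BIC and BICe it suffices to compare dimensions. The marginal likelihood needs more, because a model can be penalized by less than its effective dimension when $p$ arises from singular parameter values (Watanabe, 2009). We therefore bound the rank of the Jacobian at *every* $\theta$ with $P_\theta=p$.

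### 5.1 A Property of the Marginal Likelihood

We regard $P_\theta$ as a polynomial map on the affine space spanned by the parameter space. Call a parameter value $\theta_0$ with $P_{\theta_0}=p$ *thin* if there are analytic local coordinates $(x,y)$ around it with two properties:

- $x$ consists of $d$ entries of $P_\theta-p$;
- the function $y\mapsto P_{(0,y)}-p$ is not identically zero near $\theta_0$.

By the inverse function theorem, $\theta_0$ is thin whenever $J_M(\theta_0)$ has rank greater than $d$.

**Lemma 3** *If every parameter value of $M$ with $P_\theta=p$ is thin, then $L$ outscores $M$ under the marginal likelihood. This includes the case where $M$ does not fit.*

**Proof**: Let $V(\epsilon)$ be the volume of the set of parameters of $M$ with $\|P_\theta-p\|\le\epsilon$. In a small coordinate box around a thin point, this inequality implies $\|x\|\le\epsilon$ and $\|P_{(0,y)}-p\|\le C\epsilon$ for a constant $C$. The zero set of a nonzero analytic function has measure zero, so the volume of the set of such $y$ tends to zero with $\epsilon$. Finitely many boxes cover the compact set where $P_\theta=p$, and outside them $\|P_\theta-p\|$ is bounded away from zero. Hence $V(\epsilon)=o(\epsilon^d)$.

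Divided by the likelihood of $\hat p$, the marginal likelihood is $\int e^{-N\,KL(\hat p\|P_\theta)}\varphi_M(\theta)\,d\theta$. Pinsker's inequality gives

$$KL(\hat p\|P_\theta)\ge\tfrac14\|P_\theta-p\|^2-\tfrac12\|\hat p-p\|^2 .$$

Since $N\|\hat p-p\|^2=O_P(1)$, the integral for $M$ is at most

$$O_P(1)\int_0^\infty e^{-u}\,V\!\left(2\sqrt{u/N}\right)du=o_P(N^{-d/2}),$$

by dominated convergence.

The model $L$ has $d$ parameters and represents $p$ at an interior point. On the ball of radius $N^{-1/2}$ around that point, $N\,KL(\hat p\|P_\theta)=O_P(1)$ uniformly. So the integral for $L$ is at least $e^{-O_P(1)}N^{-d/2}$. $\square$

### 5.2 Proof of Theorem 1

Let $M\ne L$ be uninformed. If $M$ does not fit, Lemmas 1 and 3 apply directly. Otherwise, let $\theta$ be any parameter value with $P_\theta=p$. We will prove the following.

**Claim 1**: If $M$ satisfies (E), then $J_M(\theta)$ has rank greater than $d$.

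**Claim 2**: If $M$ satisfies (N) and is not an LC model, then $J_M(\theta)$ has rank greater than $d$.

**Claim 3**: If $M$ satisfies (N) and is an LC model, then $ds(M)>ds(L)$, $de(M)>de(L)$, and $\theta$ is thin.

In the first two cases, $ds(M)\ge de(M)>d=ds(L)\ge de(L)$, and $\theta$ is thin. So in all three cases the theorem follows from Lemmas 1 and 3. $\square$

### 5.3 Proof of Claim 1

We begin with a reduction that serves Claims 1 and 2. Delete all latent states that have marginal probability zero under $\theta$. This leaves $P_\theta$ unchanged and cannot increase the rank of the Jacobian.

All marginal probabilities are now positive. Moving the root by Bayes' rule is therefore a local diffeomorphism of the affine parameter space, even if some table entries are zero. The same is true of replacing the tables of the root and one of its children by their joint table. Neither operation changes the rank.

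Let $T$ be the space spanned by $p$ and the partial derivatives of $P_\theta$ at $\theta$. The entries of each derivative sum to zero, so $\dim T$ is the rank plus one. In both claims we must show that $\dim T>R(n+1)$.

Suppose the edge in (E) joins $Y$ and $Z$. Write

$$p=\sum_{y,z}P(y,z)\,f_y\otimes g_z,$$

where $f_y$ and $g_z$ are the conditional distributions of the two sides. Varying the table $P(y,z)$ shows that $T$ contains every $f_y\otimes g_z$. The flattening along this edge has rank $R$ by Lemma 2. So the $f_y$ span a space of dimension at least $R$, and so do the $g_z$. Hence $\dim T\ge R^2>R(n+1)$. $\square$

### 5.4 Proof of Claim 2

Root $M$ at the node $Z$ given by (N). Let $S_1,\dots,S_J$ be its branches, grouped into spread sets $B_1,\dots,B_4$. Then

$$p=\sum_z w_z\,f_{z1}\otimes\cdots\otimes f_{zJ}=\sum_z w_z\,F_{z1}\otimes\cdots\otimes F_{z4},\tag{1}$$

where $w_z=P(Z=z)$, $f_{zj}=P(S_j\mid z)$ and $F_{za}=P(B_a\mid z)$.

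The node $Z$ may have many more than $R$ states, and (1) need not resemble the decomposition given by $\mathbf H$. The next lemma nevertheless finds $R$ well-behaved states. Its proof uses the Cauchy–Binet formula for Cayley's first hyperdeterminant, a device applied to common bases of linear matroids by Barvinok (1995).

**Lemma 4** *There are states $z_1,\dots,z_R$ of positive weight such that $F_{z_1a},\dots,F_{z_Ra}$ are linearly independent for each $a=1,\dots,4$. Moreover, the spaces*

$$\widehat T_i=\sum_{a=1}^4 F_{z_i1}\otimes\cdots\otimes\mathbb R^{2^{|B_a|}}\otimes\cdots\otimes F_{z_i4},\qquad i=1,\dots,R,$$

*where the whole space replaces the $a$-th factor, form a direct sum.*

**Proof**: For an $R\times R\times R\times R$ array $A$, define

$$\mathrm{Det}(A)=\sum_{\sigma_1,\dots,\sigma_4}\mathrm{sgn}(\sigma_1\sigma_2\sigma_3\sigma_4)\prod_{i=1}^R A(\sigma_1(i),\dots,\sigma_4(i)),$$

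where the $\sigma_a$ range over the permutations of $\{1,\dots,R\}$.

Because $B_a$ is spread, the matrix $P(B_a\mid\mathbf H)$ has a left inverse $\Lambda_a$. Let $A=(\Lambda_1\otimes\cdots\otimes\Lambda_4)p$. This array is diagonal, with entries $P(\mathbf H=\mathbf h)$. Thus $\mathrm{Det}(A)=R!\prod_{\mathbf h}P(\mathbf H=\mathbf h)>0$. On the other hand, substituting (1) and expanding gives

$$\mathrm{Det}(A)=\sum_{z_1,\dots,z_R}w_{z_1}\cdots w_{z_R}\prod_{a=1}^4\det[\Lambda_aF_{z_1a},\dots,\Lambda_aF_{z_Ra}].$$

Some term is nonzero. This proves the first statement.

Now suppose $\sum_i t_i=0$, where $t_i=\sum_a F_{z_i1}\otimes\cdots\otimes u_{ia}\otimes\cdots\otimes F_{z_i4}$. Choose linear functionals $\phi_{ia}$ that equal 1 on $F_{z_ia}$ and 0 on $F_{z_ka}$ for $k\ne i$. Fix $i$ and $a$, and apply $\phi_{ic}$ in the three positions $c\ne a$. This annihilates every $t_k$ with $k\ne i$. It sends $t_i$ to $u_{ia}$ plus a multiple of $F_{z_ia}$.

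So each $u_{ia}$ is a multiple of $F_{z_ia}$, and each $t_i$ is a multiple of $F_{z_i1}\otimes\cdots\otimes F_{z_i4}$. These $R$ products are linearly independent, so all $t_i$ vanish. $\square$

**Proof of Claim 2**: Let $W_j$ be the span of the conditional distributions of $S_j$ given the corresponding neighbor of $Z$. If that neighbor is a leaf, $W_j=\mathbb R^2$. The space $W_j$ contains the column space of $p_{S_j}$. The complement of $S_j$ is spread and $S_j$ is not compressible, so Lemma 2 gives

$$\dim W_j\ge\rho(S_j)\ge|S_j|+1 .\tag{2}$$

Varying $P(Z)$ and the tables of the children of $Z$ shows that $T$ contains

$$T_i=\sum_{j=1}^J f_{z_i1}\otimes\cdots\otimes W_j\otimes\cdots\otimes f_{z_iJ}\subseteq\widehat T_i$$

for each $i$. This space has dimension $1+\sum_j(\dim W_j-1)$. By Lemma 4 and (2),

$$\dim(T_1+\cdots+T_R)=R\Big(1+\sum_j(\dim W_j-1)\Big)\ge R(n+1).$$

If some inequality in (2) is strict, we are done.

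Suppose instead that all are equalities. Since $M$ is not an LC model, our convention on nodes with two neighbors implies that some branch has $|S_j|\ge2$. For this branch, $W_j$ is exactly the column space of $p_{S_j}$, and $\dim W_j=|S_j|+1<2^{|S_j|}$. Every element of $T_1+\cdots+T_R$, flattened along $S_j$, has its columns in $W_j$. It suffices to find an element of $T$ without this property.

Let $K$ be a stochastic matrix acting on one variable of $S_j$. Composing that variable's table with $(1-u)I+uK$ and differentiating at $u=0$ shows that $Kp\in T$. If the columns of $(Kp)_{S_j}$ always lay in $W_j$, then $W_j$ would be invariant under all such $K$. But $W_j$ contains a probability vector, and setting its variables to constants one at a time turns that vector into any chosen point mass. Then $W_j$ would be the whole space, a contradiction. $\square$

### 5.5 Proof of Claim 3

By Lemma 4, $M$ has at least $R$ classes. Since $M\ne L$, it has more, and $ds(M)>ds(L)$.

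Let $S=B_1\cup B_2$. The matrix $p_S$ has rank $R$, and at least $R^2$ rows and columns. Choose a unit vector outside its column space and another outside its row space. Their product is a point mass $e$ such that

$$\mathrm{rank}\,(p+ue)_S=R+1\quad\text{for all }u\ne0.\tag{3}$$

So $(p+e)/2$ lies in $M$ but not in $\overline L$. Since $\overline L\subseteq\overline M$, irreducibility gives $de(M)>de(L)$.

To see that $\theta$ is thin, let $y$ consist of the weights and tables of the classes other than $z_1,\dots,z_R$. There are $d$ remaining parameters, and their derivatives are linearly independent by Lemma 4. So we can choose $d$ entries $x$ of $P_\theta-p$ such that $(x,y)$ are local coordinates.

Let $E(y)$ be the contribution of the other classes to $P_\theta$. Suppose $P_{(0,y)}=p$ for all $y$ in an open set. For these $y$, the array $p-E(y)$ is a sum of $R$ products, so its flattening along $S$ has rank at most $R$. This is a polynomial condition on $y$, and therefore holds for all real $y$. Choosing $y$ with $E(y)=e$ contradicts (3). $\square$

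### 5.6 Proof of Corollary 1

Suppose $Z$ is adjacent to all but at most $t$ observed variables. Its neighbors include at least $4\ell_v$ members of each family, so its branches can be grouped into four spread sets. Every branch has fewer than $r$ elements, so none is compressible by Lemma 2. Thus (N) holds and Theorem 1 applies.

DHC begins with the LC structure and adds classes while the score improves. An LC model with $k<R$ classes does not fit, since $p$ has a flattening of rank $R$. Let $q$ minimize $KL(p\|q)$ in that model, and choose a state $\mathbf x$ with $p(\mathbf x)>q(\mathbf x)$. Mixing in the point mass at $\mathbf x$ changes the expected loglikelihood at rate $p(\mathbf x)/q(\mathbf x)-1>0$, as in the gradient criterion of Lindsay (1983). So $k+1$ classes gain an amount of order $N$ over $k$ classes.

Hence, with probability tending to one, DHC reaches $R$ classes, and by the first part it stops there. The only structural operator applicable to an LC structure inserts a latent node above two observed variables. By the case $t=2$, every resulting model is rejected, whatever its cardinalities. $\square$

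### 5.7 Proof of Theorem 2

Write $\ell=\lceil\log_2r\rceil$. In both cases $R>n+1$ for large $n$. By Theorem 1 and the union bound, it suffices to show that a fixed model $M$ is uninformed with probability at least $1-\delta$ under a uniformly random assignment.

Choose a latent node $Z$ of $M$ at which every branch has at most $n/2$ elements. We define at most four *test sets*, each of size at least $n/7$.

- If some branch has at least $n/7$ elements, take that branch and its complement. If both are spread, (E) holds.
- Otherwise, collect branches into a set until it has at least $n/7$ elements, and do this three times. Each set has fewer than $2n/7$ elements, so the remaining branches form a fourth set of size greater than $n/7$. If all four sets are spread and no branch is compressible, (N) holds.

(a) A branch with fewer than $n/7\le r$ elements is not compressible. A test set has at least $r$ elements, and we fix $r$ of them. If the set is not spread, some $r-\ell$ of these lie in one family. So we may take

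$$\delta=4\cdot2\binom r\ell2^{-(r-\ell)}=2^{-n/7+O(\log^2n)} .$$

(b) If a test set is not spread, some family has $b-\ell$ members outside it. This has probability at most $m\binom b\ell(6/7)^{b-\ell}$, which decreases faster than any power of $n$.

Now consider a branch with $s\ge r$ elements, and let $j=1+\lfloor\log_2(s/r)\rfloor$. Then $j\le\log_2n$ and $s\ge2^{j-1}r\ge jr$. If the branch is compressible, Lemma 2 shows that it lies in the union of some $j$ families. For large $m$, the probability of this is at most

$$\binom mj\Big(\frac jm\Big)^{s}\le\Big[\mathrm e\Big(\frac jm\Big)^{r-1}\Big]^j\le \mathrm e\Big(\frac{\log_2n}{m}\Big)^{r-1}=n^{1-r+o(1)} .$$

There are at most $n$ branches, so we may take $\delta=n^{2-r+o(1)}$. $\square$

## 6. A Consistent Search

We now show that the exponent in Theorem 2(b) is correct up to an additive constant. Assume that $G$ has $m\ge2$ latent nodes, each with $r\ge3$ states and at least $r+2+\ell$ observed children, where $\ell=\lceil\log_2r\rceil$. For large $n$, this includes all the generative models of Theorem 2.

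The search is given $r$ and starts from $L$. Call the latent node of $L$ the *big* node $Z$. It has $R=r^m$ states and keeps them as long as it exists, even if this makes the model irregular. All other latent nodes have $r$ states and are called *small*. There are three operators.

- *Grouping* inserts a small node between $Z$ and $r+2$ of its observed children, provided that $Z$ keeps at least three children.
- *Relocation* moves a child of $Z$, with its subtree, under a small node in another subtree of $Z$. If $Z$ is left with two children, it is deleted and they are joined.
- *Merging* contracts an edge between two small nodes.

Each model has $O(n^{r+2})$ neighbors. In every reachable model, each small node has at least $r+2$ observed children.

**Theorem 3** *For all nondegenerate parameters of $G$, with probability tending to one, every hill-climbing run that starts from $L$ and uses these operators ends at $G$. This holds under both BIC and BICe.*

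We use the following theorem of Kruskal (1977), applied to groups of variables as in Allman *et al.* (2009). The *Kruskal rank* of a matrix is the largest $k$ such that any $k$ columns are linearly independent. Suppose a three-way array is a sum of $r$ rank-one terms, and the Kruskal ranks of the three factor matrices sum to at least $2r+2$. Then this is its only expression as a sum of at most $r$ rank-one terms, up to their order.

**Lemma 5** *Suppose a reachable model $M$ has $P_\theta=p$. Then each small node $U$ has a label $v(U)$ such that its observed children lie in the family of $H_{v(U)}$. After renaming states, the observed variables and the small nodes have the same joint distribution under $\theta$ as the observed variables and the $H_{v(U)}$ have under $G$.*

**Proof**: Let $S$ be any set of $r+2$ observed children of $U$. Then $p_S$ has rank at most $r$. The complement of $S$ is spread, so $\rho(S)\le r$. Since $2^{|S|}>r$, this forces $S$ to lie in one family. As $S$ was arbitrary, all observed children of $U$ lie in one family, which defines $v(U)$.

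Fix one such set $S_U$ and divide it into parts of sizes $\ell$, $\ell$ and $r+2-2\ell\ge1$. By nondegeneracy, their conditional distributions given $H_{v(U)}$ have Kruskal ranks $r$, $r$ and at least 2. Hence $P_\theta(S_U\mid U)=P(S_U\mid H_{v(U)})$ after renaming states.

These matrices have left inverses, and the sets $S_U$ are disjoint. Apply all the left inverses to $p$. Computed in $M$, the result is the joint distribution of the small nodes and the remaining observed variables. Computed in $G$, it is the joint distribution of the $H_{v(U)}$ and those variables. Multiplying by the common tables of the $S_U$ completes the proof. $\square$

**Lemma 6** *In a reachable model, each of the following strictly reduces both $ds$ and $de$: any relocation; any grouping that leaves $Z$ at least $\ell$ observed children; and any merging after $Z$ has been deleted.*

**Proof**: Let $\Delta(c_1,\dots,c_J)$ be the effective dimension of the LC model with $R$ classes and observed cardinalities $c_1,\dots,c_J$. For generic parameters of $M$, the Kruskal argument above shows that $P_\theta$ determines the joint distribution of all nodes except $Z$, up to renaming states. So if the children of $Z$ have cardinalities $c_1,\dots,c_J$, then

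$$de(M)=\Delta(c_1,\dots,c_J)+\sum_W r(|W|-1),\tag{4}$$

where $W$ ranges over the children of small nodes and $|W|$ is the cardinality of $W$. This is a decomposition of the kind established by Zhang and Kočka (2004a). If $Z$ has been deleted, the same argument gives $de(M)=ds(M)$, and merging reduces both by $r(r-1)$.

For a list $\mathbf c$ of cardinalities with product $\Pi$, we have

$$\Delta(c,\mathbf c)\ge\Delta(\mathbf c)+(c-1)\min(R,\Pi),\tag{5}$$

$$\Delta(\underbrace{2,\dots,2}_{r-1},\mathbf c)\ge\Delta(r,\mathbf c).\tag{6}$$

For (5), note that $R$ generic product distributions span a space of dimension $\min(R,\Pi)$. Varying the table of the first variable therefore gives $(c-1)\min(R,\Pi)$ independent directions, and none of them changes the marginal of the other variables. For (6), use the linear map that sends a distribution of $r-1$ bits with means $\mu_i$ to $(\mu_1,\dots,\mu_{r-1},1-\sum_i\mu_i)$. The image of the first model contains the second.

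Consider relocating a child with $c$ states. The other children of $Z$ include a small node and at least one more node, so $\Pi\ge2r$. By (4) and (5), $de$ falls by at least $(c-1)(2r-r)$. Also, $ds$ falls by $(c-1)(R-r)$. Deleting $Z$ when it has two children leaves $de$ unchanged and does not increase $ds$.

For a grouping, apply (5) three times and then (6). Each time the minimum in (5) is at least $\min(R,2^{r-1}2^\ell)\ge r^2$. So $de$ falls by at least $3r^2-r(r+2)>0$, and $ds$ falls by $3R-r(r+2)>0$. $\square$

**Proof of Theorem 3**: There are finitely many reachable models. By Lemma 1, with probability tending to one every run visits only models that fit. It remains to show that each reachable $M\ne G$ that fits has a neighbor that fits and is covered by Lemma 6. Fix $\theta$ with $P_\theta=p$, and label the small nodes as in Lemma 5.

We need one fact about $G$:

**(F)** $H_a$ and $H_b$ are independent given $H_c$ only if $c$ lies on the path from $a$ to $b$.

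Here $a=b$ is allowed. Indeed, suppose $c$ is off the path, and let $w$ be the node of the path nearest to $c$. Given any state of $H_c$, the variable $H_w$ has a positive distribution. Since the latent tables are invertible, the conditional joint table of $H_a$ and $H_b$ has rank $r>1$.

*Case 1: $Z$ is present and some $v$ is not a label.* The whole family of $H_v$ is then attached to $Z$. Group $r+2$ of its members. Let $Z$ represent $\mathbf H$, let the new node represent $H_v$, and let each old small child $U$ of $Z$ represent $H_{v(U)}$. Use the conditional distributions from $G$ for the children of $Z$ and of the new node, and keep all other tables. By Lemma 5, the former children of $Z$ have the same joint distribution as before. So the new model fits.

*Case 2: every $v$ is a label and $Z$ has an observed child $X$.* Let $H_v$ be the parent of $X$ in $G$. By Lemma 5, given a small node with label $v$, $X$ is independent of all other observed variables and small nodes. Relocating $X$ under that node gives a model that fits.

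*Case 3: every $v$ is a label and all children $U_1,\dots,U_J$ of $Z$ are small.* Write $v_j=v(U_j)$. If $v_i=v_j$ for some $i\ne j$, then $U_i=U_j$ almost surely, and we relocate $U_j$ under $U_i$.

Suppose instead that the $v_j$ are distinct. If the label $w$ occurs in the subtree of $U_k$, then (F) shows that $v_k$ lies on the path in $G$ from $w$ to every $v_i$. Let $w$ be on the path between $v_i$ and $v_j$, and choose a subtree, say that of $U_k$, in which $w$ occurs. The paths from $w$ to $v_i$ and to $v_j$ share only $w$, so $w=v_k$. Thus $v_1,\dots,v_J$ form a connected subtree of $G$.

Let $v_j$ be a leaf of this subtree and $v_i$ its neighbor. A path to $v_j$ from any label in the subtree of $U_k$, with $k\ne j$, passes through $v_k$ and hence through $v_i$. So given $U_i$, the node $U_j$ is independent of all variables in the other subtrees. Relocating $U_j$ under $U_i$ gives a model that fits.

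*Case 4: $Z$ has been deleted.* If two small nodes have the same label, then by (F) so does every node between them. Two adjacent nodes with the same label are equal almost surely, and merging them gives a model that fits.

Otherwise every label occurs exactly once. By (F), no node of $M$ lies between two nodes whose labels are adjacent in $G$. The two latent trees therefore coincide, and $M=G$. $\square$

## 7. Concluding Remarks

We have shown that hill-climbing over HLC models can fail in the large-sample limit even when the model class is correct, the parameters are generic, and the score is exact. The collapsed LC model outscores every uninformed model. Removing this trap takes exponentially many neighbors in general. For latent variables with a fixed number $r$ of states and enough observed children, the number needed lies between $n^{r-2-o(1)}$ and $O(n^{r+2})$.

The count in Section 3.1 suggests why experiments can miss the problem. It arises when latent variables have more states than their children. If all variables are ternary, for instance, grouping two observed variables already saves parameters for each state of the root.

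Our results do not say that learning HLC models is computationally hard. A search might avoid the collapsed model, accept worse models for a while, or use the data to propose large groups of variables. Theorem 2 shows that a consistent search with polynomially many proposals must depart from plain hill-climbing in some such way. It remains open to extend Theorem 3 to unequal cardinalities, to latent variables without observed children, and to arbitrary starting models.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099–3132.

Barvinok, A. I. (1995). New algorithms for linear $k$-matroid intersection and matroid $k$-parity problems. *Mathematical Programming*, 69, 449–470.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3, 507–554.

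Chickering, D. M., and Meek, C. (2015). Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. arXiv:1506.02113.

Dong, X., *et al.* (2025). Score-based greedy search for structure identification of partially observed linear causal models. arXiv:2510.04378.

Geiger, D., Heckerman, D., and Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. In *Proceedings of UAI-96*.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 95–138.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 86–94.

Mossel, E., and Vigoda, E. (2006). Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Annals of Applied Probability*, 16, 2215–2234.

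Mourad, R., Sinoquet, C., Zhang, N. L., Liu, T., and Leray, P. (2013). A survey on latent tree models and applications. *Journal of Artificial Intelligence Research*, 47, 157–203.

Štefankovič, D., and Vigoda, E. (2011). Fast convergence of MCMC algorithms for phylogenetic reconstruction with homogeneous data on closely related species. *SIAM Journal on Discrete Mathematics*, 25. arXiv:1003.5964.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697–723.

Zhang, N. L., and Kočka, T. (2004a). Effective dimensions of hierarchical latent class models. *Journal of Artificial Intelligence Research*, 21, 1–17. arXiv:1107.0027.

Zhang, N. L., and Kočka, T. (2004b). Efficient learning of hierarchical latent class models. In *Proceedings of ICTAI-04*.
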